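# A short proof of primal optimality for Augmented Lagrangian Tracking on convex constraint-coupled problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian Tracking is a distributed algorithm, due to Falsone and Prandini, for convex programs in which agents share affine equality and nonlinear inequality constraints. Their main theorem states that, for every positive penalty, the iterates become feasible and their cost tends to the optimal value. We prove it directly from one telescoping inequality, without passing through a dual algorithm and without first showing that the multipliers converge. As in the original, we assume a solvable dual with no duality gap, a relative-interior condition on the local dual domains, and a fixed connected graph with symmetric, doubly stochastic, positive semidefinite weights. The statement concerns runs in which the local minima are attained. Neither bounded local sets nor a primal solution are needed. Under the same hypotheses, the inequality also yields convergence of the multipliers and an $o(1/\sqrt k)$ last-iterate rate.

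*Keywords:* Distributed optimization; Constraint-coupled optimization; Augmented Lagrangian; Convergence analysis

## 1. Introduction

Many networked systems consist of agents that take their own decisions but draw on shared resources. Operating such a system at least cost is a *Constraint-Coupled Problem* (CCP). Its Lagrangian dual is a *Decision-Coupled Problem* (DCP), in which the agents have to agree on one vector of multipliers. Distributed methods for CCPs are therefore often designed, and then analyzed, as methods for this DCP.

Dual subgradient schemes such as Falsone, Margellos, Garatti, and Prandini (2017) need a vanishing step-size and a separate procedure to recover primal solutions. Dynamic average consensus (Zhu & Martínez, 2010) permits constant parameters, as in gradient tracking (Nedić, Olshevsky, & Shi, 2017). It underlies Tracking-ADMM (Falsone, Notarnicola, Notarstefano, & Prandini, 2020), for CCPs with affine coupling and compact local sets, and Proximal-Tracking (Falsone & Prandini, 2022), for nonsmooth DCPs.

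Applying Proximal-Tracking to the dual of a CCP, Falsone and Prandini (2023) obtained Augmented Lagrangian Tracking (ALT), which allows nonlinear coupling and unbounded local sets. Their Theorem 2 establishes asymptotic feasibility and optimality of the primal iterates, even when no primal solution exists. The proof has three stages. Subdifferential calculus identifies ALT with Proximal-Tracking, the convergence theorem for the latter gives limits for the multipliers and the local residuals, and a semicontinuity argument transfers optimality to the primal iterates.

Later analyses work under stronger hypotheses. Liu, Wu, Wang, and Lu (2025) view ALT as an instance of the approximate method of multipliers of Wu and Lu (2020). They obtain an $O(1/k)$ rate for averaged iterates, assuming compact local sets and Slater's condition. Yuan and Xiao (2026) give a short descent inequality for Proximal-Tracking with positive definite weights. They deduce a linear rate under strong convexity and calmness, and quote the earlier papers for global convergence.

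This paper gives a direct proof of Theorem 2 of Falsone and Prandini (2023), under hypotheses implied by theirs. The proof has the following features:

- the local step is handled by the first-order condition for a quadratic function on a convex set;
- one inequality makes the Lagrangian gap and the squared constraint violation summable, and the theorem follows at once;
- no subsequence is extracted, and no closedness or semicontinuity is used;
- the only result quoted is the sum rule for subdifferentials, applied once.

Section 2 sets out the problem. Section 3 recalls the algorithm, states the results, and identifies the ingredients taken from earlier work. Section 4 gives two examples on the scope of the theorem, and Section 5 concludes. All proofs are in the Appendix.

*Notation.* We write $(v_1,\dots,v_m)$ for stacked vectors, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Maxima and inequalities between vectors are componentwise. The symbols $\mathcal I_K$, $\partial$, $\operatorname{dom}$ and $\operatorname{relint}$ denote indicator function, subdifferential, domain and relative interior. The vector of ones is $\mathbf 1$. For a sequence, $\Delta v^k=v^k-v^{k-1}$.

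## 2. Constraint-coupled optimization

Consider $N$ agents and the program

$$
\inf_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b,\qquad \sum_{i=1}^N h_i(x_i)\le 0, \tag{$\mathcal P$}
$$

where $X_i\subseteq\mathbb R^{n_i}$, $f_i:\mathbb R^{n_i}\to\mathbb R$, $A_i\in\mathbb R^{p\times n_i}$ and $h_i:\mathbb R^{n_i}\to(\mathbb R\cup\{+\infty\})^q$.

**Assumption 1** (*Convexity*). Each $X_i$, each $f_i$, and each component of each $h_i$ is convex. □

Fix vectors $b_i$ with $\sum_i b_i=b$, and let $K=\mathbb R^p\times\mathbb R^q_+$. For $\eta=(\lambda,\mu)\in\mathbb R^{p+q}$ define

$$
\varphi_i(\eta)=\inf_{x\in X_i\cap\operatorname{dom}h_i}\ f_i(x)+\lambda^\top(A_ix-b_i)+\mu^\top h_i(x),
$$

where $\operatorname{dom}h_i$ is the set on which all components of $h_i$ are finite. The dual problem is

$$
\max_{\eta\in K}\ \sum_{i=1}^N\varphi_i(\eta). \tag{$\mathcal D$}
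$$

**Assumption 2** (*Well-posedness*). Problem $\mathcal P$ has a finite value $f^\star$, and $\mathcal D$ has a maximizer $\eta^\star$ with $\sum_i\varphi_i(\eta^\star)=f^\star$. Some point of $K$ lies in $\operatorname{relint}(\operatorname{dom}(-\varphi_i))$ for every $i$, where "relint" may be omitted for each polyhedral $\varphi_i$. □

Assumption 2 is that of Falsone and Prandini (2023), including their polyhedral variant. Their Assumption 1 also asks for closedness and for a condition on the domains of the components of $h_i$. We need neither.

## 3. Augmented Lagrangian Tracking

### 3.1. Distributed computation framework

The agents are the vertices of a fixed graph. Agent $i$ gives a weight $w_{ij}>0$ to each neighbor $j\ne i$, a weight $w_{ii}\geq0$ to itself, and weight zero to all other agents. Positivity on the edges is tacit in Falsone and Prandini (2023) and explicit in Falsone et al. (2020).

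**Assumption 3** (*Connectivity*). The graph is undirected and connected. □

**Assumption 4** (*Consensus Weights*). The matrix $W=[w_{ij}]$ is positive semidefinite, symmetric and doubly stochastic. □

We also write $W$ for $W\otimes I_{p+q}$, which acts on stacked vectors $v=(v_1,\dots,v_N)$, and we set $L=I-W$. Since $\langle v,Lv\rangle=\frac12\sum_{i,j}w_{ij}\|v_i-v_j\|^2$, the eigenvalues of $W$ lie in $[0,1]$, and

$$
WL\succeq0,\qquad \ker L=\{v:\ v_1=\dots=v_N\},\qquad \operatorname{range}L=\Big\{v:\ \sum_i v_i=0\Big\}. \tag{1}
$$

### 3.2. The algorithm

**Algorithm 1** (ALT; Falsone & Prandini, 2023). Fix $c>0$. Agent $i$ chooses $x_i^0\in\operatorname{dom}h_i$, $\sigma_i^0\in\mathbb R^q_+$ and $(\lambda_i^0,\mu_i^0)\in\mathbb R^{p+q}$, and sets $d_i^0=-(A_ix_i^0-b_i)$ and $g_i^0=-(h_i(x_i^0)+\sigma_i^0)$. For $k=0,1,\dots$ it performs the following steps.

1. Average: $(\ell_i^k,m_i^k,\delta_i^k,\gamma_i^k)=\sum_j w_{ij}\,(\lambda_j^k,\mu_j^k,d_j^k,g_j^k)$.

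2. With $v_i^k(x)=m_i^k+c\,(h_i(x)-h_i(x_i^k)-\sigma_i^k-\gamma_i^k)$, choose
$$
x_i^{k+1}\in\arg\min_{x\in X_i}\Big\{f_i(x)+{\ell_i^k}^\top A_ix+\tfrac c2\|A_ix-A_ix_i^k-\delta_i^k\|^2+\tfrac1{2c}\|\max\{v_i^k(x),0\}\|^2\Big\}.
$$

3. Update the slack: $\sigma_i^{k+1}=\max\{-\tfrac1c v_i^k(x_i^{k+1}),0\}$.

4. Update the trackers:
$$
d_i^{k+1}=\delta_i^k-A_ix_i^{k+1}+A_ix_i^k,\qquad g_i^{k+1}=\gamma_i^k-(h_i(x_i^{k+1})+\sigma_i^{k+1})+(h_i(x_i^k)+\sigma_i^k).
$$

5. Update the multipliers: $\lambda_i^{k+1}=\ell_i^k-c\,d_i^{k+1}$ and $\mu_i^{k+1}=m_i^k-c\,g_i^{k+1}$.

A *run* is any infinite sequence obeying these steps, with an arbitrary choice among the minimizers in Step 2. Any statement about the generated sequence presupposes that these minimizers exist. They do, for instance, if the $X_i$ are compact and the $h_i$ are closed, but not under Assumptions 1–4 alone (see Section 4.1).

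Collect the multipliers, trackers and residuals as

$$
y_i^k=(\lambda_i^k,\mu_i^k),\qquad t_i^k=-(d_i^k,g_i^k),\qquad r_i^k=(A_ix_i^k-b_i,\ h_i(x_i^k)+\sigma_i^k),
$$

and drop the index $i$ to denote stacking over the agents. The initialization and Steps 1, 4 and 5 become

$$
t^{k+1}=Wt^k+r^{k+1}-r^k,\qquad t^0=r^0, \tag{2a}
$$

$$
y^{k+1}=Wy^k+c\,t^{k+1}. \tag{2b}
$$

In particular,

$$
y^{k+1}=a^k+c\,r^{k+1},\qquad\text{where } a^k=W(y^k+c\,t^k)-c\,r^k. \tag{3}
$$

### 3.3. Convergence results

The main result is Theorem 2 of Falsone and Prandini (2023).

**Theorem 1** (*Primal Optimality*). *Let Assumptions 1–4 hold and let $c>0$. Along every run of Algorithm 1,*

$$
\lim_{k\to\infty}\sum_{i=1}^Nf_i(x_i^k)=f^\star,\qquad \lim_{k\to\infty}\sum_{i=1}^NA_ix_i^k=b,\qquad \limsup_{k\to\infty}\sum_{i=1}^Nh_i(x_i^k)\le0. \qquad\square
$$

The original proof rests on two other results, Theorem 1 and Corollary 1 of that paper. Here they are by-products, and neither is used to prove Theorem 1.

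**Corollary 1** (*Equivalence*). *Under the hypotheses of Theorem 1, along every run, $y_i^{k+1}$ is the unique minimizer of $-\varphi_i(\eta)+\frac1{2c}\|\eta-a_i^k\|^2$ over $\eta\in K$.* □

Together with (2a) and (3), this is the Proximal-Tracking iteration for $\mathcal D$, with subgradients $-r^k$ and trackers $-t^k$.

**Corollary 2** (*Dual Optimality*). *Under the hypotheses of Theorem 1, along every run, all the $y_i^k$ converge to one maximizer $\eta^\circ$ of $\mathcal D$, and each $-r_i^k$ converges to an element of $\partial(-\varphi_i+\mathcal I_K)(\eta^\circ)$.* □

The same inequality gives a rate for the iterates themselves, without averaging.

**Corollary 3** (*Last-Iterate Rate*). *Under the hypotheses of Theorem 1, along every run, the three quantities*

$$
\Big|\sum_if_i(x_i^k)-f^\star\Big|,\qquad \Big\|\sum_iA_ix_i^k-b\Big\|,\qquad \Big\|\max\Big\{\sum_ih_i(x_i^k),0\Big\}\Big\|
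$$

*are $o(1/\sqrt k)$.* □

### 3.4. Connections with existing proofs

Several ingredients of our argument are known.

- Reading the inequality penalty as a minimum over a slack variable is classical for augmented Lagrangians (Rockafellar, 1976).
- The change of variables (6)–(7) below is in the style of EXTRA (Shi, Ling, Wu, & Yin, 2015). Liu et al. (2025) identify the matrices $W^2$ and $(I-W)^2$ for ALT. Yuan and Xiao (2026, Lemma 4) obtain the same recursion for Proximal-Tracking started at zero, and their Lemma 6 is the closest relative of our inequality (9).
- Reading cost convergence off a decreasing quadratic function follows the standard proof for ADMM (Boyd, Parikh, Chu, Peleato, & Eckstein, 2011, Appendix A).
- Corollary 2 uses the argument of Opial (1967). Corollary 3 uses monotonicity of step lengths, as in He and Yuan (2015) and Davis and Yin (2016).

The simplification comes from what the inequality retains. Yuan and Xiao discard the term contributed by the objective, using monotonicity of the subdifferential. Inserted into the original proof, their lemma could shorten the middle stage when $W$ is positive definite. One would still need the equivalence with Proximal-Tracking, an argument for convergence of the multipliers and residuals, and the primal recovery step.

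We instead keep the primal Lagrangian gap in the inequality, measured from a reference point that comes from the dual problem alone. Theorem 1 then follows by summation, and all three of those steps become unnecessary. Since $W$ is never inverted, singular weight matrices require no separate treatment.

## 4. Examples

In both examples $N=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $p=1$ and $q=0$. The decisions are $x_i=(\xi_i,\zeta_i)\in X_i=\mathbb R^2$, with $A_ix_i=\xi_i$ and $b_i=0$. The costs below both give $\varphi_i(\lambda)=-\lambda^2/4$ and $f^\star=0$. Thus Assumptions 1–4 hold, as do the original assumptions.

### 4.1. A problem with no run

Let $f_i(x_i)=\xi_i^2+e^{-\zeta_i}$. Increasing $\zeta_i$ strictly lowers the cost in Step 2, so there is no minimizer. Attainment therefore has to be part of the meaning of the theorem, here and in the original. The original proof derives it from Danskin's theorem, which needs a compactness hypothesis. The same issue is known for ADMM (Chen, Sun, & Toh, 2017) and for augmented Lagrangian steps (Li, Rockafellar, & Sun, 2026).

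### 4.2. A run with no primal solution

Let $f_i(x_i)=\max\{\xi_i^2,e^{-\zeta_i}\}$, so that $f^\star$ is not attained. Start from $\xi_i^0=0$ and $\lambda_i^0=1$. For $k\ge1$, substitution in Algorithm 1 shows that

$$
\lambda_i^k=\Big(\frac2{2+c}\Big)^k,\qquad \xi_i^k=-\frac{\lambda_i^k}2,\qquad \zeta_i^k=-2\log|\xi_i^k|
$$

is a run. Its cost and constraint violation tend to zero, although $x_i^k$ has no limit point.

## 5. Conclusions

Under Assumptions 1–4, primal optimality of every run of ALT follows from the optimality condition of the local step, a multiplier for the dual consensus constraint, and one telescoping inequality. Dual convergence and an $o(1/\sqrt k)$ last-iterate rate come from the same inequality. Inexact local minimization, which would also cover the problem of Section 4.1, is not treated here.

## Appendix. Proofs

We first prove two lemmas, one on the local step and one on the dual problem, and combine them to obtain Theorem 1. The corollaries follow. Throughout,

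$$
f^k=\sum_if_i(x_i^k),\qquad \varphi(y)=\sum_i\varphi_i(y_i),\qquad y^\star=(\eta^\star,\dots,\eta^\star).
$$

### Auxiliary results

**Lemma 1.** *Under the hypotheses of Theorem 1, for every run, every $i$ and every $k\ge1$, we have $y_i^k\in K$ and*

$$
\varphi_i(\eta)\le f_i(x_i^k)+\langle\eta,r_i^k\rangle\quad\text{for all }\eta\in K,\qquad\text{with equality at }\eta=y_i^k. \tag{4}
$$

**Proof.** Let $C_i$ be the set of pairs $(\theta,r)$ such that

$$
\theta\ge f_i(x),\qquad r=(A_ix-b_i,\ h_i(x)+\sigma)\qquad\text{for some } x\in X_i\cap\operatorname{dom}h_i,\ \sigma\ge0 .
$$

This set is convex by Assumption 1. For $\eta\in K$, the infimum of $\theta+\langle\eta,r\rangle$ over $C_i$ is $\varphi_i(\eta)$. Since $(f_i(x_i^k),r_i^k)\in C_i$, the inequality in (4) follows.

For the other claims, fix $k\ge0$ and minimize $J(\theta,r)=\theta+\frac1{2c}\|a_i^k+c\,r\|^2$ over $C_i$. In terms of $x$ and $\sigma$,

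$$
a_i^k+c\,r=\big(\ell_i^k+c\,(A_ix-A_ix_i^k-\delta_i^k),\ \ v_i^k(x)+c\,\sigma\big).
$$

For fixed $x$, the best choices are $\theta=f_i(x)$ and $\sigma=\max\{-v_i^k(x)/c,0\}$. The second block then equals $\max\{v_i^k(x),0\}$, and $J$ equals the cost in Step 2 up to a constant. By Steps 2 and 3, the pair $(f_i(x_i^{k+1}),r_i^{k+1})$ therefore minimizes $J$ over $C_i$.

By (3), the gradient of $J$ at this pair is $(1,y_i^{k+1})$, and $\mu_i^{k+1}=\max\{v_i^k(x_i^{k+1}),0\}\ge0$. A minimizer of a differentiable function over a convex set also minimizes its linearization at that point. Hence the pair minimizes $\theta+\langle y_i^{k+1},r\rangle$ over $C_i$, which is the equality in (4). □

The next lemma uses the sum rule (Rockafellar, 1970, Theorem 23.8). It states that $\partial(\sum_j\psi_j)=\sum_j\partial\psi_j$ for finitely many proper convex functions such that the sets $\operatorname{relint}(\operatorname{dom}\psi_j)$ have a common point, where "relint" may be omitted for each polyhedral $\psi_j$.

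**Lemma 2.** *Under the hypotheses of Theorem 1, there is a vector $z^\star$ such that*

$$
c\,\varphi(y)\le c\,f^\star+\langle z^\star,Ly\rangle\qquad\text{for all }y\in K^N. \tag{5}
$$

**Proof.** Each $-\varphi_i$ is a supremum of affine functions and is finite at $\eta^\star$, so it is proper and convex. The function $\mathcal I_K$ is polyhedral, and $\eta^\star$ minimizes $\mathcal I_K-\sum_i\varphi_i$. By Assumption 2 and the sum rule, there are vectors $u_i$ with $-u_i\in\partial(-\varphi_i)(\eta^\star)$ and $\nu:=\sum_iu_i\in\partial\mathcal I_K(\eta^\star)$.

Set $\rho_i=u_i-\nu/N$. Since $\langle\nu,y_i-\eta^\star\rangle\le0$ for $y_i\in K$,

$$
\varphi_i(y_i)\le\varphi_i(\eta^\star)+\langle\rho_i,y_i-\eta^\star\rangle\qquad\text{for all } y_i\in K .
$$

The $\rho_i$ sum to zero, so $c\rho=Lz^\star$ for some $z^\star$ by (1). Summing over $i$ and using $Ly^\star=0$ gives (5). □

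### Proof of Theorem 1 (Primal Optimality)

Define $z^k=c\sum_{j=0}^kt^j-Wy^k$, and let $k\ge1$. By (2b),

$$
\Delta z^k=Ly^k. \tag{6}
$$

Summing (2a) gives $r^k=t^k+L\sum_{j=0}^{k-1}t^j$. Therefore

$$
\begin{aligned}
c\,r^k&=y^k-Wy^{k-1}+L(z^{k-1}+Wy^{k-1})\\
&=y^k-W^2y^{k-1}+Lz^{k-1}\\
&=W^2\Delta y^k+Lz^k+2WLy^k,
\end{aligned} \tag{7}
$$

where the last line uses (6) and $I=W^2+2WL+L^2$.

Let $s^k=(Wy^k,z^k)$ and $s^\star=(y^\star,z^\star)$, and consider the Lagrangian gap

$$
\alpha^k=f^k+\langle y^\star,r^k\rangle-f^\star .
$$

It is nonnegative, by (4) with $\eta=\eta^\star$. Using $Wy^\star=y^\star$ and $Ly^\star=0$, we find

$$
\begin{aligned}
\langle s^k-s^\star,\Delta s^k\rangle
&\overset{(6)}=\langle y^k-y^\star,W^2\Delta y^k\rangle+\langle z^k-z^\star,Ly^k\rangle\\
&\overset{(7)}=c\,\langle y^k-y^\star,r^k\rangle-\langle z^\star,Ly^k\rangle-2\langle y^k,WLy^k\rangle\\
&\overset{(a)}\le c\,\varphi(y^k)-c\,f^k-c\,\langle y^\star,r^k\rangle-\langle z^\star,Ly^k\rangle\\
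&\overset{(5)}\le-c\,\alpha^k ,
\end{aligned} \tag{8}
$$

where (a) uses $WL\succeq0$ and the equality in (4). Equivalently,

$$
\|s^k-s^\star\|^2+\|\Delta s^k\|^2+2c\,\alpha^k\le\|s^{k-1}-s^\star\|^2 . \tag{9}
$$

Summing (9) over $k$ shows that $\Delta s^k\to0$ and $\alpha^k\to0$.

Now add the $N$ blocks of (7). Multiplication by $W$ preserves the sum of the blocks, and the blocks of any vector in the range of $L$ sum to zero. Hence

$$
c\,\Big\|\sum_ir_i^k\Big\|=\Big\|\sum_i(W\Delta y^k)_i\Big\|\le\sqrt N\,\|\Delta s^k\|\to0 . \tag{10}
$$

By the definition of $r_i^k$, and since $\sigma_i^k\ge0$, this proves both feasibility statements. Finally,

$$
f^k-f^\star=\alpha^k-\Big\langle\eta^\star,\sum_ir_i^k\Big\rangle\to0. \qquad\square \tag{11}
$$

### Proof of Corollary 1 (Equivalence)

By (4), $-r_i^{k+1}\in\partial(-\varphi_i+\mathcal I_K)(y_i^{k+1})$. By (3), $r_i^{k+1}$ is the gradient of $\frac1{2c}\|\cdot-a_i^k\|^2$ at $y_i^{k+1}$. Thus zero is a subgradient of the sum of these two functions at $y_i^{k+1}$. The sum is strongly convex, so $y_i^{k+1}$ is its only minimizer. □

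### Proof of Corollary 2 (Dual Optimality)

Since $\Delta s^k\to0$, relations (6) and (7) give

$$
y^k-Wy^k\to0,\qquad c\,r^k-Lz^k\to0 . \tag{12}
$$

By (9), $s^k$ is bounded, so a subsequence converges to some $s^\circ=(y^\circ,z^\circ)$. Along it, (12) gives $y^k\to y^\circ$ and $r^k\to r^\circ:=Lz^\circ/c$. It also gives $Ly^\circ=0$, so $y^\circ=(\eta^\circ,\dots,\eta^\circ)$ with $\eta^\circ\in K$, and $\langle y^\circ,r^\circ\rangle=0$.

Sum (4) over the agents and pass to the limit along the subsequence, using $f^k\to f^\star$. The inequality yields

$$
\varphi(y)\le f^\star+\langle r^\circ,y\rangle\qquad\text{for all }y\in K^N, \tag{13}
$$

and the equality yields $\varphi(y^k)\to f^\star$. As an infimum of affine functions, $\varphi$ is upper semicontinuous. Hence $\varphi(y^\circ)\ge f^\star$, and $\eta^\circ$ maximizes $\mathcal D$.

Inequality (13) is (5) with $z^\circ$ in place of $z^\star$. The derivation of (9) therefore applies to $s^\circ$, and $\|s^k-s^\circ\|$ is nonincreasing. It vanishes along a subsequence, so $s^k\to s^\circ$. By (12), the whole sequences $y^k$ and $r^k$ converge to $y^\circ$ and $r^\circ$.

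Lastly, (13) reads $\varphi(y)\le\varphi(y^\circ)+\langle r^\circ,y-y^\circ\rangle$ on $K^N$. Varying one block at a time gives $-r_i^\circ\in\partial(-\varphi_i+\mathcal I_K)(\eta^\circ)$. □

### Proof of Corollary 3 (Last-Iterate Rate)

Let $k\ge1$. By (4),

$$
f^{k+1}+\langle y^{k+1},r^{k+1}\rangle\le f^k+\langle y^{k+1},r^k\rangle,
$$

and the same holds with $k$ and $k+1$ exchanged. Adding the two inequalities gives $\langle\Delta y^{k+1},\Delta r^{k+1}\rangle\le0$.

Take differences of (6) and (7) between the indices $k+1$ and $k$, and compute as in (8):

$$
\langle\Delta s^{k+1},\Delta s^{k+1}-\Delta s^k\rangle=c\,\langle\Delta y^{k+1},\Delta r^{k+1}\rangle-2\langle\Delta y^{k+1},WL\,\Delta y^{k+1}\rangle\le0 .
$$

So $\|\Delta s^k\|$ is nonincreasing. It is square summable by (9), and therefore

$$
\tfrac k2\,\|\Delta s^k\|^2\le\sum_{j>k/2}\|\Delta s^j\|^2\to0 .
$$

By (8) and (9), $0\le c\,\alpha^k\le\|s^0-s^\star\|\,\|\Delta s^k\|$. The three estimates now follow from (10) and (11). □

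## References

Boyd, S., Parikh, N., Chu, E., Peleato, B., & Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1), 1–122.

Chen, L., Sun, D., & Toh, K.-C. (2017). A note on the convergence of ADMM for linearly constrained convex optimization problems. *Computational Optimization and Applications*, 66, 327–343.

Davis, D., & Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting methods in communication, imaging, science, and engineering* (pp. 115–163). Springer.

Falsone, A., Margellos, K., Garatti, S., & Prandini, M. (2017). Dual decomposition for multi-agent distributed optimization with coupling constraints. *Automatica*, 84, 149–158.

Falsone, A., Notarnicola, I., Notarstefano, G., & Prandini, M. (2020). Tracking-ADMM for distributed constraint-coupled optimization. *Automatica*, 117, 108962.

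Falsone, A., & Prandini, M. (2022). Distributed decision-coupled constrained optimization via Proximal-Tracking. *Automatica*, 135, 109938.

Falsone, A., & Prandini, M. (2023). Augmented Lagrangian Tracking for distributed optimization with equality and inequality coupling constraints. *Automatica*, 157, 111269.

He, B., & Yuan, X. (2015). On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numerische Mathematik*, 130(3), 567–577.

Li, X., Rockafellar, R. T., & Sun, D. (2026). Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization. arXiv:2609.23519.

Liu, Z., Wu, X., Wang, D., & Lu, J. (2025). A unified dual consensus approach to distributed optimization with globally-coupled constraints. arXiv:2503.10534.

Nedić, A., Olshevsky, A., & Shi, W. (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2597–2633.

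Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73, 591–597.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Rockafellar, R. T. (1976). Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1(2), 97–116.

Shi, W., Ling, Q., Wu, G., & Yin, W. (2015). EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization*, 25(2), 944–966.

Wu, X., & Lu, J. (2020). A unifying approximate method of multipliers for distributed composite optimization. arXiv:2009.12732.

Yuan, T., & Xiao, X. (2026). Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400.

Zhu, M., & Martínez, S. (2010). Discrete-time dynamic average consensus. *Automatica*, 46(2), 322–329.
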